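# The Price of Fairness for Range Summaries: Fair ε-Nets and Hitting Sets in Arbitrary Range Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair $\varepsilon$-net hits every large range and contains $k$ groups in prescribed proportions. Zhou, Zhao, Cai and Zhang showed that, under demographic parity, fair nets attain the worst-case VC bound. Many range spaces have ordinary nets well below that bound, so this does not tell us what fairness costs.

We study this cost without geometric assumptions. Suppose that every subset of the data has ordinary $\varepsilon$-nets of size at most $g/\varepsilon$ for all $\varepsilon$. We show that, under demographic parity, a fair $\varepsilon$-net exists at every feasible size above $O(gH/\varepsilon)$. Here $H$ is an explicit function of the group proportions, lying between $\ln k$ and $k$. Over all range spaces, the optimal factor is $\Theta(\log k)$ for equal groups and $\Theta(k)$ for the worst proportions. For every rational vector of proportions it lies between $\Omega(H/(1+\log H))$ and $O(H)$. Under the same feasibility convention, the upper bound extends to custom ratios and gives an $O(gH)$-approximation for fair hitting set. The main tool is an exponential decay lemma valid in every range space.

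## I. Introduction

An $\varepsilon$-net lets a system find a record in any large query range by consulting a small stored subset of the data. If the records belong to demographic groups, it is natural to ask that this subset also represent the groups in given proportions $\tau_1,\dots,\tau_k$.

Dehghankar, Sintos and Asudeh [2] introduced this problem. Their sampling method exceeds the classical bound $O(\frac d\varepsilon\log\frac1\varepsilon)$ for VC dimension $d$ by a factor $O(\log k)$. Zhou, Zhao, Cai and Zhang [1] removed this factor by sampling a fixed number of points from each group.

The classical bound, however, describes the worst range space of dimension $d$. Disks have nets of size $O(1/\varepsilon)$ [4]. Axis-parallel boxes in two or three dimensions have nets of size $O(\frac1\varepsilon\log\log\frac1\varepsilon)$ [5]. Sampling alone loses these savings. Padding a small net until it is fair can multiply its size by $1/\min_c\tau_c$, which is at least $k$. This leads to the following question.

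> If a range space has small ordinary nets, how much larger must its fair nets be?

### A. Contributions

Let $g(N)$ be the least $g\ge1$ such that every subset of the data has its own $\varepsilon$-net of size at most $g/\varepsilon$ whenever $\varepsilon\ge1/N$. For ratios $\tau_1\le\dots\le\tau_k$, put
$$H(\tau)=\sum_{c=1}^k\frac{\tau_c}{\tau_1+\dots+\tau_c}.$$
As in [1], a size is feasible if its group quotas are integers that do not exceed the group sizes.

- **Fair nets in every range space.** Under demographic parity (DP), a fair $\varepsilon$-net exists at every feasible size above $O(g(2/\varepsilon)H(\tau)/\varepsilon)$. For equal groups, $H(\tau)=\Theta(\log k)$. For custom ratios (CR), $\varepsilon$ is replaced by $\varepsilon/\Gamma$, where $\Gamma$ is the shift parameter of [1].

- **Lower bounds.** The factor $\log k$ is necessary for equal groups, and a factor $\Omega(k)$ is necessary for some unequal groups. Both hold with linear-size ordinary nets and bounded VC dimension. For every rational $\tau$, some range space forces a factor $\Omega(H(\tau)/(1+\log H(\tau)))$.

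- **Fair Geometric Hitting Set (FGHS).** We obtain approximation ratio $O(g(2\,\mathrm{OPT})H(\tau))$. Under custom ratios this assumes, as in [1], that the groups can fill their quotas. For disks and equal targets the ratio is $O(\log k)$.

- **Exponential decay without geometry.** With constant probability, a random sample of size $O(\frac g\varepsilon\log\frac1\delta)$ can be completed to an $\varepsilon$-net with $O(\delta g/\varepsilon)$ further points. Here $g=g(2/\varepsilon)$ and $0<\delta\le1/2$.

**Table I.** Comparison with [1], for feasible sizes and constant failure probability. In the third column, $g$ is evaluated at $2/\varepsilon$, $2\Gamma/\varepsilon$ or $2\,\mathrm{OPT}$.

| Setting | Bound in [1] | This paper | Lower bound proved here |
|---|---|---|---|
| DP net, equal groups | $O(\frac d\varepsilon\log\frac1\varepsilon)$ | $O(\frac g\varepsilon\log k)$ | $\Omega(\frac{\log k}\varepsilon)$ with $g=1$ |
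| DP net, any groups | $O(\frac d\varepsilon\log\frac1\varepsilon)$ | $O(\frac g\varepsilon H(\tau))$ | $\Omega(\frac k\varepsilon)$ with $g=O(1)$, for some $\tau$ |
| CR net | $O(\frac{d\Gamma}\varepsilon\log\frac\Gamma\varepsilon)$ | $O(\frac{g\Gamma}\varepsilon H(\tau))$ | – |
| FGHS ratio | $O(d\log\mathrm{OPT})$ | $O(gH(\tau))$ | – |

The bounds of [1] remain preferable when $gH(\tau)$ exceeds their logarithmic factor. Their sampling also takes linear time, whereas our algorithm inspects the ranges and takes expected polynomial time. Our lower bounds use abstract range spaces and suitable values of $\varepsilon$.

### B. Related Work

The VC bound originates with Haussler and Welzl [3], and Komlós, Pach and Woeginger [6] proved it tight using random ranges. Brönnimann and Goodrich [7] turned net constructions into hitting-set algorithms.

Sampling and then treating the few ranges that remain goes back to the exponential decay lemma of Chazelle and Friedman [8]. Aronov, Ezra and Sharir [5] combined this with oversampling. Quasi-uniform sampling [9], [10] bounds the selection probability of each point, and Mustafa [11] gave a simple net finder based on alterations. These analyses use geometric decompositions or shallow-cell complexity. Ours uses only the existence of small nets. In a similar spirit, Pálvölgyi [12] bounds the weighted transversal gap under a hereditary two-coloring hypothesis.

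Nets and unions of ranges have been linked before. Csikós, Kupavskii and Mustafa [13] used configurations that require large nets to show that unions of halfspaces have large VC dimension. Lemma III.1 records this link in the form we need.

Our sampling step is the stratified rule of [1], and Lemma III.2 is a version of its stratified net lemma. The new step is to apply that lemma to unions of many ranges. Two of our lower bounds adapt known objects: the tree hypergraph of Pach, Tardos and Tóth [14], and the layered random graph of Pyber, Rödl and Szemerédi [15].

### C. Organization

Section II fixes notation. Section III gives the algorithm, its analysis, and the consequences for nets and hitting sets. Section IV proves the lower bounds, and Section V concludes.

## II. Preliminaries

Let $(X,\mathcal R)$ be a finite range space with $n$ points and $m$ ranges. For running times, the ranges are given as a list. For $Y\subseteq X$, write $\mathcal R|_Y=\{R\cap Y:R\in\mathcal R\}$. The VC dimension $\mathrm{VC}(\mathcal R)$ is the largest size of a shattered set, that is, a set $Y$ with $\mathcal R|_Y=2^Y$. We write $\mathcal R^{\cup t}$ for the family of unions of at most $t$ ranges.

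We use the Sauer–Shelah lemma [16] in the following form. If $1\le D\le u$, a family of VC dimension at most $D$ has at most $(eu/D)^D$ traces on any set of at most $u$ points.

**Definition II.1 (Net ratio).** An $\varepsilon$-net of a nonempty $Y\subseteq X$ is a subset of $Y$ that meets every $R\in\mathcal R$ with $|R\cap Y|\ge\varepsilon|Y|$. For $N\ge1$, let $g(N)$ be the least $g\ge1$ such that every nonempty $Y\subseteq X$ has an $\varepsilon$-net of size at most $g/\varepsilon$ for all $\varepsilon\in[1/N,1]$. Put $g_*=\sup_N g(N)$.

The ground set is partitioned into colors $X_1,\dots,X_k$, with proportions $\mu_c=|X_c|/n$. The target ratios are rational, sum to $1$, and are ordered so that $0<\tau_1\le\dots\le\tau_k$. Let $Q$ be their least common denominator, and let $\Gamma=\max_c\mu_c/\tau_c$. Demographic parity means $\tau=\mu$, so that $\Gamma=1$.

**Definition II.2 (Fairness and feasibility [1], [2]).** A set $S\subseteq X$ is *fair* if $|S\cap X_c|=\tau_c|S|$ for every $c$. A positive integer $\lambda$ is *feasible* if every quota $\lambda_c=\tau_c\lambda$ is an integer at most $|X_c|$. FGHS asks for a smallest fair set meeting all ranges. Its optimum is denoted by $\mathrm{OPT}$.

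**Definition II.3 (Price of fairness).** $\mathrm{PoF}(\tau)$ is the infimum of the numbers $P$ with the following property. In every range space with color proportions $\mu=\tau$, and for every $\varepsilon\in(0,1]$, each feasible $\lambda\ge Pg_*/\varepsilon$ is the size of a fair $\varepsilon$-net.

Thus rounding up to a feasible size is not counted as part of the price.

A *weighting* is a map $z:X\to[0,1]$, and $z(A)=\sum_{p\in A}z_p$. A range is *$z$-heavy* if $z(R)\ge1$. Capping nonnegative weights at $1$ preserves the inequality $z(R)\ge1$, a fact we use repeatedly.

Finally, put
$$\sigma_c=\tau_1+\dots+\tau_c,\qquad \eta_c=\tau_c/\sigma_c,\qquad H=H(\tau)=\sum_c\eta_c .$$
We have $1/c\le\eta_c\le1$, and $\eta_c\le\ln(\sigma_c/\sigma_{c-1})$ for $c\ge2$. Hence
$$\sum_{c=1}^k\frac1c\le H\le\min\Big\{k,\ 1+\ln\frac1{\tau_1}\Big\}.$$

## III. Fair ε-Nets from Ordinary ε-Nets

Half of each quota is spent on stratified sampling. We show that the ranges missed by the sample can be hit with so few points that they fit into the other half, whatever their colors.

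### A. Stratified Sampling with Completion

Colors of very different sizes are handled separately. Cut the sequence $1,\dots,k$ into *blocks* by starting a new block at each $c$ with $\eta_c>1/2$. For a block $B=\{a,\dots,b\}$, put
$$X_B=\bigcup_{c\in B}X_c,\quad \tau_B=\sum_{c\in B}\tau_c,\quad H_B=\sum_{c\in B}\eta_c,\quad \theta_B=\frac12\Big(\frac{H_B}{H}+\tau_B\Big).$$
Then $H_B>1/2$ and $\sum_B\theta_B=1$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,
$$\frac{\tau_B}{\tau_a}\le\frac{2\sigma_b}{\sigma_a}=2\prod_{c=a+1}^b\frac1{1-\eta_c}\le2e^{2H_B-1}\le e^{2H_B}.\tag{1}$$

The following procedure looks for a small weighting under which all missed heavy ranges remain heavy.

> **Procedure RESIDUAL$(z,M,t)$**
>
> 1. Set $A=\emptyset$.
> 2. While some $z$-heavy range $R$ misses $M$ and has $z(R\setminus A)\ge1/2$, add to $A$ an inclusion-minimal set $P\subseteq R\setminus A$ with $z(P)\ge1/2$. Report failure as soon as $t$ sets have been added.
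> 3. Return the weighting $z'$ equal to $\min\{1,2z\}$ on $A$ and to $0$ elsewhere.

Throughout, $C=25600$. We have not optimized constants.

> **Algorithm 1: STRATIFY-AND-COMPLETE**
>
> **Input:** a colored range space, ratios $\tau$, a weighting $z$, a number $f\ge1$, and a feasible size $\lambda$.
>
> **Output:** a fair set of size $\lambda$.
>
> Put $\gamma=\lambda/(CHf)$. For each block $B$, with first color $a$, do the following.
>
> 1. Let $z^B=\min\{1,z/\theta_B\}$ on $X_B$ and $z^B=0$ elsewhere. Let $t_B=\lceil\tau_af/(4\theta_B)\rceil$.
> 2. For each $c\in B$, draw $\lceil\lambda_c/2\rceil$ independent points of $X_c$ with probabilities proportional to $z$ (uniformly if $z(X_c)=0$). Let $M_B$ consist of all these draws.
> 3. Compute $z'=\mathrm{RESIDUAL}(z^B,M_B,t_B)$. On failure, discard $M_B$ and repeat Step 2.
> 4. Using Lemma III.4 with parameter $\gamma$, find $T_B\subseteq X_B$ meeting all $z'$-heavy ranges.
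>
> Take the union of all sets $M_B$ and $T_B$. Fill each color $c$ to exactly $\lambda_c$ points arbitrarily, and return the result.

### B. Unions of Ranges

**Lemma III.1 (Small nets bound the dimension of unions).** For every integer $t\ge1$,
$$\mathrm{VC}(\mathcal R^{\cup t})\le4t\,g(2t).$$

*Proof.* Let $Y\ne\emptyset$ be shattered by $\mathcal R^{\cup t}$. Take a $\frac1{2t}$-net $T$ of $Y$ with $|T|\le2t\,g(2t)$. The set $Y\setminus T$ is the trace of a union of at most $t$ ranges. Each of them misses $T$, so each contains fewer than $|Y|/(2t)$ points of $Y$. Hence $|Y\setminus T|\le|Y|/2$, and $|Y|\le2|T|$. ∎

The next lemma is the double-sampling argument of [3], in the stratified setting of [1]. We include the proof to fix the constant.

**Lemma III.2 (Nets from independent draws).** Let $x_1,\dots,x_s$ be independent random points of $X$, and let $q$ be the average of their distributions. Let $\mathrm{VC}(\mathcal U)\le D$, where $D\ge1$, and let $\alpha\in(0,1]$. If
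$$s\ge\frac{40D}{\alpha}\ln\frac e\alpha,$$
then with probability at least $1/2$ the sample meets every $U\in\mathcal U$ with $q(U)\ge\alpha$.

*Proof.* Let $x'_1,\dots,x'_s$ be an independent copy of the sample. Fix $U$ with $q(U)\ge\alpha$. The number of indices $i$ with $x'_i\in U$ has mean at least $\alpha s\ge8$ and variance at most its mean. By Chebyshev's inequality, it is at least $\alpha s/2$ with probability at least $1/2$. The failure probability is therefore at most twice the probability that some $U\in\mathcal U$ contains no $x_i$ and at least $\alpha s/2$ of the $x'_i$.

Swapping each pair $(x_i,x'_i)$ independently with probability $1/2$ preserves the joint distribution. Given the $2s$ points, a fixed trace has the property above with probability at most $2^{-\alpha s/2}$ over the swaps. Put $u=\alpha s/D\ge40\ln(e/\alpha)$. By the Sauer–Shelah lemma, the failure probability is at most
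$$2\Big(\frac{2eu}{\alpha}\,2^{-u/2}\Big)^D\le2\big(2u\,2^{-u/4}\big)^D\le\frac12 .$$
The two inequalities use $2^{-u/4}\le\alpha/e$ and $u\ge40$, respectively. ∎

### C. Exponential Decay in Arbitrary Range Spaces

**Lemma III.3 (Decay).** Let $z$ be a weighting and $t$ an integer with $1\le t\le N$. Suppose that $\mathrm{VC}(\mathcal R^{\cup t})\le4\gamma t$, where $\gamma\ge1$. Let $M$ consist of $s$ independent draws whose average distribution satisfies $q(p)\ge z_p/N$ for all $p$. If
$$s\ge320\,\gamma N\ln\frac{2eN}{t},$$
then RESIDUAL$(z,M,t)$ succeeds with probability at least $1/2$. On success, its output $z'$ has the following properties:

1. its support lies in the support of $z$;
2. $z'(X)\le2(t-1)$;
3. every $z$-heavy range missed by $M$ is $z'$-heavy.

*Proof.* Suppose that the procedure fails. It has then found $t$ ranges that miss $M$ and contain pairwise disjoint subsets of weight at least $1/2$ each. Their union $U\in\mathcal R^{\cup t}$ misses $M$ and has $q(U)\ge t/(2N)$. By Lemma III.2 with $D=4\gamma t$ and $\alpha=t/(2N)$, this happens with probability at most $1/2$.

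Suppose that it succeeds. Property 1 is immediate. Each added set $P$ has $z(P)\le1$. This is clear for a singleton. Otherwise, by minimality, both $\{p\}$ and $P\setminus\{p\}$ have weight below $1/2$ for any $p\in P$. Thus $z(A)\le t-1$, which gives Property 2.

At termination, every missed $z$-heavy range $R$ has $z(R\setminus A)<1/2$. Hence $z(R\cap A)>1/2$, and so $z'(R)\ge1$. ∎

We also need to hit the remaining ranges, without regard to colors.

**Lemma III.4 (Completion).** Let $z$ be a weighting and $\gamma\ge1$. Suppose that $\mathrm{VC}(\mathcal R^{\cup t})\le4\gamma t$ for all integers $1\le t\le z(X)$. Then some set of at most $2000\,\gamma z(X)$ points in the support of $z$ meets all $z$-heavy ranges. It can be found in expected time polynomial in $n$, $m$ and $\gamma$.

*Proof.* Put $N=z(X)$. If $N<1$, no range is heavy and we take the empty set.

Otherwise let $t=\lceil N/4\rceil\le N$, and draw $\lceil320\gamma N\ln(8e)\rceil\le1000\gamma N$ independent points from $z/N$. Repeat until RESIDUAL succeeds, which takes at most two attempts in expectation by Lemma III.3. Keep the successful sample and recurse on $z'$. Since $z'(X)\le2(t-1)<N/2$, there are $O(\log(2n))$ rounds, and the retained samples have total size at most $2000\gamma N$. ∎

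**Remark III.1.** Take $z_p=\min\{1,1/(\varepsilon n)\}$, $N=1/\varepsilon$ and $t=\lceil\delta N\rceil$, where $0<\delta\le1/2$. Let $g=g(2/\varepsilon)$. Lemmas III.1, III.3 and III.4 show that, with probability at least $1/2$, a uniform sample of size $O(\frac g\varepsilon\log\frac1\delta)$ needs only $O(\delta g/\varepsilon)$ further points to become an $\varepsilon$-net.

### D. The Main Guarantee

**Theorem III.1 (Fair rounding in every range space).** Let $f\ge1$, and let $z$ be a weighting with $z(X_c)\le\tau_cf$ for all $c$. For every feasible
$$\lambda\ge C\,g(2f)\,H(\tau)\,f,$$
Algorithm 1 returns a fair set of size $\lambda$ that meets every $z$-heavy range. Its expected running time is polynomial.

*Proof.* We have $\lambda=C\gamma Hf$ with $\gamma\ge g(2f)$. By Lemma III.1,
$$\mathrm{VC}(\mathcal R^{\cup t})\le4\gamma t\qquad\text{for all integers }1\le t\le f.\tag{2}$$
Fix a block $B$ with first color $a$, and put $N_B=2\tau_Bf/\theta_B$.

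**Claim 1.** Each execution of Step 3 succeeds with probability at least $1/2$.

Every $\lambda_c$ is a positive integer, so the number $s$ of draws satisfies $\lambda\tau_B/2\le s\le\lambda\tau_B$. For $p\in X_c$ with $c\in B$, their average distribution satisfies
$$q(p)\ge\frac{\lambda\tau_c/2}{\lambda\tau_B}\cdot\frac{z_p}{\tau_cf}=\frac{z_p}{2\tau_Bf}\ge\frac{z^B_p}{N_B}.$$
In particular, $z^B(X)\le N_B$. If $N_B<1$, no range is $z^B$-heavy, and RESIDUAL returns the zero weighting.

Assume that $N_B\ge1$. Then
$$t_B=\Big\lceil\frac{N_B\tau_a}{8\tau_B}\Big\rceil\le N_B.$$
Since $\theta_B\ge\tau_a/2$, we also have $t_B\le\lceil f/2\rceil\le f$, so (2) applies. By (1) and $H_B>1/2$,
$$\ln\frac{2eN_B}{t_B}\le\ln(16e)+2H_B\le10H_B.$$
Moreover, $\theta_B\ge H_B/(2H)$ gives $N_B\le4\tau_BfH/H_B$. Therefore
$$320\gamma N_B\ln\frac{2eN_B}{t_B}\le12800\,\gamma Hf\tau_B=\frac{\lambda\tau_B}2\le s.$$
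Lemma III.3 now proves Claim 1.

**Claim 2.** For every $c\in B$, we have $|T_B|\le\lfloor\lambda_c/2\rfloor$.

Since $\theta_B\ge\tau_a/2$ and $\theta_B\ge1/(4H)$, the weighting from Step 3 satisfies
$$z'(X)\le2(t_B-1)<\frac{\tau_af}{2\theta_B}\le\min\{f,\ 2\tau_afH\}.$$
By (2), Lemma III.4 applies. It gives $T_B\subseteq X_B$ with
$$|T_B|\le4000\,\gamma\tau_afH\le\lambda_a/2\le\lambda_c/2.$$
Claim 2 follows because $|T_B|$ is an integer.

Only its own block selects points of color $c$. Before the final filling step, that color therefore has at most $\lceil\lambda_c/2\rceil+\lfloor\lambda_c/2\rfloor=\lambda_c$ points. Feasibility allows us to fill it to exactly $\lambda_c$.

Now let $R$ be $z$-heavy. Since $\sum_B\theta_B=1$, some block has $z(R\cap X_B)\ge\theta_B$. Then $R$ is $z^B$-heavy. Either $M_B$ meets $R$, or $R$ is $z'$-heavy and $T_B$ meets it.

The running time follows from Claim 1, Lemma III.4 and $\gamma\le\lambda\le n$. ∎

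### E. Consequences for DP and Custom Ratios

**Corollary III.1 (Fair ε-nets).** For every $\varepsilon\in(0,1]$ and every feasible
$$\lambda\ge C\,g(2\Gamma/\varepsilon)\,H(\tau)\,\frac\Gamma\varepsilon,$$
a fair $\varepsilon$-net of size $\lambda$ can be found in expected polynomial time. Under DP, a fair $\varepsilon$-net of size $O(Q+g(2/\varepsilon)H(\tau)/\varepsilon)$ always exists. For $k\ge2$ equal groups, this is
$$O\Big(k+\frac{g(2/\varepsilon)}{\varepsilon}\log k\Big).$$

*Proof.* Put $z_p=\min\{1,1/(\varepsilon n)\}$ and $f=\Gamma/\varepsilon$. Every range of size at least $\varepsilon n$ is $z$-heavy, and $z(X_c)\le\mu_c/\varepsilon\le\tau_cf$. Apply Theorem III.1.

Under DP, round the threshold up to a multiple of $Q$. If the result is at most $n$, it is feasible. Otherwise $X$ itself is a smaller fair net. ∎

For disks in the plane and halfspaces in $\mathbb R^3$, one may substitute $g(N)=O(1)$ [4]. For axis-parallel boxes in $\mathbb R^2$ and $\mathbb R^3$, one may substitute $g(N)=O(\log\log(N+4))$ [5].

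### F. Fair Geometric Hitting Set

Consider a solvable FGHS instance with $\mathcal R\ne\emptyset$. The linear program used in [1] minimizes $f$ over weightings $z$, subject to $z(R)\ge1$ for all $R\in\mathcal R$ and $z(X_c)=\tau_cf$ for all $c$. Let $(z,f)$ be an optimal solution.

**Corollary III.2 (FGHS).** Given $\gamma\ge g(2f)$, let $\lambda$ be the least multiple of $Q$ that is at least $C\gamma H(\tau)f$. Suppose that $\tau=\mu$, or that $\tau_c\lambda\le|X_c|$ for all $c$. Then a fair hitting set of size at most $(C+1)\gamma H(\tau)\,\mathrm{OPT}$ can be found in expected polynomial time.

*Proof.* We have $1\le f\le\mathrm{OPT}$. Also $Q\le\mathrm{OPT}$, since the size of a fair set is a multiple of $Q$. Hence $\lambda\le(C+1)\gamma H\,\mathrm{OPT}$. If $\lambda$ is feasible, apply Theorem III.1. Otherwise $\tau=\mu$ and $\lambda>n$, and we return $X$. ∎

Deleting ranges does not increase $g$. As in [1], the corollary can therefore be applied to the ranges of size at least $\varepsilon n$. This approximates the smallest custom-ratio fair $\varepsilon$-net under the same conditions.

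## IV. Lower Bounds

All instances in this section use demographic parity. The following criterion will certify that a range space has small ordinary nets.

**Lemma IV.1.** Let $j\ge1$. Suppose that every nonempty $Y\subseteq X$ has a subset $T$ with $|T|\le|Y|/2$ such that every range missing $T$ contains at most $j$ points of $Y$. Then $\mathrm{VC}(\mathcal R)\le2j$ and $g_*\le2000j$.

*Proof.* If $\mathcal R^{\cup t}$ shatters $Y$, then $Y\setminus T$ is covered by at most $t$ ranges that miss $T$. So $|Y|/2\le tj$, and $\mathrm{VC}(\mathcal R^{\cup t})\le2jt$ for all $t$.

Given any nonempty $Y$ and any $\varepsilon\in(0,1]$, apply Lemma III.4 with $\gamma=j$. Use the weighting equal to $\min\{1,1/(\varepsilon|Y|)\}$ on $Y$ and to $0$ elsewhere. ∎

### A. Equal Groups

**Theorem IV.1.** For all integers $k\ge b\ge2$, there are a range space with $k$ groups of size $b$ and $g_*=1$, and a value $\varepsilon$, such that every fair $\varepsilon$-net has size
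$$bk=\frac{\lfloor\log_bk\rfloor}{\varepsilon}.$$

*Proof.* Take the complete $b$-ary tree of depth $h=\lfloor\log_bk\rfloor$. Its non-root nodes are the points, and the children of each internal node form a group. This gives at most $k$ groups. Add groups of $b$ new points until there are exactly $k$.

The ranges are the root-to-leaf paths, each containing $h$ points. Put $\varepsilon=h/(bk)$, so that every range must be hit.

A fair set other than $X$ omits a point from every group. Starting at the root and always moving to an omitted child produces a missed range. Thus $X$ is the only fair $\varepsilon$-net.

To bound $g_*$, fix a nonempty $Y$ and $\alpha\in(0,1]$, and put $r=\lceil\alpha|Y|\rceil$. The rank of a tree node $p\in Y$ is the number of points of $Y$ on the path from the root to $p$, including $p$. For each $i\in\{1,\dots,r\}$, the nodes of rank $i$ form an $\alpha$-net of $Y$. These $r$ nets are disjoint, so one has size at most $|Y|/r\le1/\alpha$. ∎

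Since $b$ can be any constant, no general bound of the form $O(k)+o(\log k)\,g_*/\varepsilon$ holds for equal groups.

### B. Unequal Groups

**Theorem IV.2.** For every $k\ge2$, there are a range space with $k$ groups of even sizes, VC dimension at most $16$ and $g_*\le16000$, and a value $\varepsilon$, such that every fair $\varepsilon$-net has size greater than $n/2=k/(2\varepsilon)$.

*Proof.* Let $\Delta$ be an even integer, sufficiently large in terms of $k$. Put
$$m=\Delta^{3^k},\qquad |X_c|=n_c=m/\Delta^{3^{k-c}}.$$
Then $n_{c+1}\ge2n_c$, $n\le2m/\Delta$, and $m/n_c=(m/n_{c+1})^3$. Form $m$ ranges, each by choosing one uniform point from every group. All choices are independent. Put $\varepsilon=k/n$.

**Claim 1.** With probability at least $3/4$, no fair set of size at most $n/2$ meets all ranges.

Such a set contains at most half of each group. A random range misses it with probability at least $2^{-k}$. By a union bound, the failure probability is at most $2^n\exp(-m2^{-k})$, which tends to $0$ as $\Delta$ grows.

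For $1\le y\le n$, let $a=a(y)$ be the first index with $n_a>y/8$. It exists because $n_k\ge n/2$. Call a range *exceptional* for a set $Y$ of size $y$ if it has at least $8$ points in $Y\cap(X_{a+1}\cup\dots\cup X_k)$.

**Claim 2.** With probability at least $3/4$, every nonempty $Y$ has fewer than $|Y|/4$ exceptional ranges.

Fix $y$ with $a(y)<k$, and put $w=\lceil y/4\rceil$. A violation gives $w$ ranges, with $8$ choices from each in groups after $a$, such that these $8w$ choices take at most $y\le4w$ distinct values.

Expose these choices in a fixed order. At least $4w$ of them repeat an earlier value, and each does so with conditional probability at most $8w/n_{a+1}$. The probability of a violation is thus at most
$$\binom mw k^{8w}\,2^{8w}\Big(\frac{8w}{n_{a+1}}\Big)^{4w}.$$
Put $x=m/w$. Since $w\le2n_a$, we have $x\ge\Delta/2$ and $m/n_{a+1}\le(2x)^{1/3}$. Hence $w/n_{a+1}\le2x^{-2/3}$. The probability is therefore at most
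$$\big(e\,16^4(2k)^8x^{-5/3}\big)^w\le100^{-w}$$
for large $\Delta$. Each $w$ arises from at most four values of $y$, so the total failure probability is at most $4/99$. This proves Claim 2.

Fix an outcome satisfying both claims. Given $Y$ of size $y$, put into $T$ all points of $Y$ in groups before $a$. There are at most $y/4$ of them. Add one point of $Y$ from each exceptional range, so that $|T|\le y/2$.

A range missing $T$ has no point of $Y$ before $X_a$, at most one in $X_a$, and at most seven after it. Lemma IV.1 with $j=8$ completes the proof. ∎

### C. Arbitrary Ratio Vectors

We first construct one layer of the instance.

**Lemma IV.2.** Let $r\ge1$ be an integer, and let $Z$ have $\nu\ge6r$ points. There is a family $\mathcal E$ of $r$-subsets of $Z$ with the following properties:

1. every subset of $Z$ of size at least $\nu/2$ contains a member of $\mathcal E$;
2. for every $Y\subseteq Z$ of size $y$ with $1\le y\le\nu/2$, fewer than $y/4$ members have at least $5+20r/\log_2(\nu/y)$ points in $Y$.

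*Proof.* Choose $3^r\nu$ uniform $r$-subsets independently. Each lies in a given set of size at least $\nu/2$ with probability at least $3^{-r}$. So Property 1 fails with probability at most $(2/e)^\nu<1/4$.

Fix $y$, and put $x=\nu/y$, $w=\lceil y/4\rceil$ and $j=\lceil5+20r/\log_2x\rceil$. Property 2 fails for this $y$ with probability at most
$$\binom\nu y\binom{3^r\nu}{w}\big(2^rx^{-j}\big)^w\le\big(4e^5\,6^r x^{5-j}\big)^w\le100^{-w}.$$
Here we used $\binom\nu y\le(ex)^{4w}$ and $x^{5-j}\le2^{-20r}$. The sum over $y$ is at most $4/99$. ∎

**Theorem IV.3.** Fix a ratio vector $\tau$. For every sufficiently large multiple $n$ of $2Q$, there are an $n$-point range space with proportions $\tau$, and a value $\varepsilon$, such that every fair $\varepsilon$-net has size greater than
$$\frac n2=\Omega\Big(\frac{H(\tau)}{1+\ln H(\tau)}\cdot\frac{g_*}\varepsilon\Big).$$
The implied constant is absolute.

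*Proof.* Put $c_1=1$. Let $c_{i+1}$ be the least $c$ with $\sigma_c\ge3\sigma_{c_i}$, for as long as one exists, and let $c_L$ be the last index obtained.

Each $c_i$ contributes at most $1$ to $H$. The colors strictly between $c_i$ and $c_{i+1}$ have total ratio less than $2\sigma_{c_i}$, so together they contribute at most $2$. The same holds for the colors after $c_L$. Hence $H\le3L$.

Let $|X_c|=\tau_cn$ and $c_0=0$. Let the layer $Z_i$ be the union of the groups with $c_{i-1}<c\le c_i$, and append any remaining groups to $Z_L$. The sizes $n_i=|Z_i|$ satisfy $n_{i+1}\ge2n_i$.

Apply Lemma IV.2 to each $Z_i$ with $r=L$, obtaining $\mathcal E_i$. The ranges are all sets
$$E_1\cup\dots\cup E_L,\qquad E_i\in\mathcal E_i .$$
Each has $L^2$ points. Put $\varepsilon=L^2/n$.

A fair set of size at most $n/2$ contains at most half of each layer. By Property 1 it misses a member of every $\mathcal E_i$, and so it misses a range. Thus every fair $\varepsilon$-net has size greater than $n/2=L^2/(2\varepsilon)$.

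It remains to bound $g_*$. Fix $Y$ of size $y\ge1$, and let $a$ be the first index with $n_a>y/8$. Put into $T$ all points of $Y$ in earlier layers. There are at most $y/4$ of them.

For $i=a+u$ with $u\ge4$, the set $Y_i=Y\cap Z_i$ satisfies $n_i\ge2^{u-3}|Y_i|$. Add to $T$ one point of $Y_i$ from each member of $\mathcal E_i$ that has at least $5+20L/(u-3)$ points in $Y_i$. By Property 2, this adds at most $|Y_i|/4$ points. Altogether $|T|\le y/2$.

A range missing $T$ has at most
$$4L+\sum_{u=4}^{L-a}\Big(5+\frac{20L}{u-3}\Big)\le29L(1+\ln L)$$
points in $Y$. Lemma IV.1 gives $g_*=O(L(1+\ln L))$. Therefore
$$\frac n2=\frac{L^2}{2\varepsilon}=\Omega\Big(\frac{L}{1+\ln L}\cdot\frac{g_*}{\varepsilon}\Big).$$
The theorem follows because $L\ge\max\{1,H/3\}$ and $x/(1+\ln x)$ is increasing for $x\ge1$. ∎

### D. The Price of Fairness

**Theorem IV.4.** Let $k\ge2$. With absolute constants, the following hold.

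1. For equal ratios, $\mathrm{PoF}(\tau)=\Theta(\log k)$.
2. The supremum of $\mathrm{PoF}(\tau)$ over ratio vectors with $k$ entries is $\Theta(k)$.
3. For every ratio vector,
$$\Omega\Big(\frac{H(\tau)}{1+\ln H(\tau)}\Big)\le\mathrm{PoF}(\tau)\le O(H(\tau)).$$

*Proof.* Corollary III.1 gives $\mathrm{PoF}(\tau)\le CH(\tau)$, which implies all three upper bounds. For each lower bound, it suffices to exhibit a feasible size at which no fair net exists. For Part 1, take $\lambda=k$ in Theorem IV.1 with $b=2$. For Parts 2 and 3, take $\lambda=n/2$ in Theorems IV.2 and IV.3. ∎

## V. Conclusion

Small ordinary nets on all subsets of the data are enough to guarantee small fair nets. Over all range spaces, the price under demographic parity is $\Theta(\log k)$ for equal groups and $\Theta(k)$ for the worst proportions. The upper bound comes from applying stratified sampling to unions of ranges, whose VC dimension is controlled by the size of ordinary nets.

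One gap remains. For a general ratio vector, our bounds differ by a factor $O(1+\log H(\tau))$. The same gap appears for equal groups with large quotas: the tight example in Theorem IV.1 has constant quotas, while Theorem IV.3 gives $\Omega(\log k/\log\log k)$ for arbitrarily large ones. It would also be useful to obtain our size bounds in near-linear time for specific geometric ranges.
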